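# HOW MANY CURVES DOES A COMMON FUNCTIONAL PRINCIPAL COMPONENT NEED?

Claude

*Autonomous unpublished manuscript*

Two samples of $n$ Gaussian curves share their principal components but may have different eigenvalues. For a fixed component, the efficient asymptotic error is given by Flury's variance $V_n$. We study components whose eigenvalues are so crowded that $V_n\to v>0$, assuming that the effective dimension is $o(n)$. If the other eigenvalue pairs surround the pair of interest isotropically and on many scales, no estimator can guarantee a limiting mean squared correlation with the component above $(1-3v/2)_+^{2/3}$. Estimation thus fails completely from $v=2/3$ on. We construct eigenvalues for which this bound is attained. For general known eigenvalues, we show that a positive correlation is attainable whenever $v<1/2$. For randomly perturbed, polynomially decaying eigenvalues, the critical sample size for the $r$th component then lies asymptotically between $\frac32\pi\kappa r\log r$ and $2\pi\kappa r\log r$, where $\kappa$ is explicit. The exact constant in this last model remains open.

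**1. Introduction.** Curves recorded under two different conditions often vary along the same directions, though by different amounts. The Karhunen–Loève expansions of the two samples then involve a single system of eigenfunctions $\gamma_s$ and two sequences of eigenvalues $\lambda_s^{(1)},\lambda_s^{(2)}$. This is the common principal component model of Flury (1984). Benko, Härdle and Kneip (2009) carried it over to functional data. They derived expansions for each fixed empirical eigenfunction and gave bootstrap tests of commonality. They also pointed out that common components can be estimated more precisely by using both samples.

In this paper we ask how far that gain extends. In fixed dimension, Flury (1986) showed that the maximum likelihood estimator of $\gamma_r$ has asymptotic squared error

$$
(1)\qquad V_n=\sum_{s\ne r}\Bigg\{n\sum_{p=1}^2\frac{(\lambda_s^{(p)}-\lambda_r^{(p)})^2}{\lambda_s^{(p)}\lambda_r^{(p)}}\Bigg\}^{-1}.
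$$

Functional data have infinitely many components, and for any $n$ there are components for which (1) is not small. A first-order expansion cannot tell whether the data say anything about them.

Section 2 gives a lower bound for this regime. Suppose that $V_n\to v$, that the effective dimension is $o(n)$, and that the sum (1) is spread evenly over directions and over many scales. Then the minimax risk, measured by the squared sine of the angle, is asymptotically at least

$$
(2)\qquad 1-\left(1-\tfrac32v\right)_+^{2/3}.
$$

For small $v$ this is $v+v^2/4+\cdots$. At $v=2/3$ it reaches 1, the risk of a blind guess.

Earlier work on common components, such as Boente, Rodriguez and Sued (2010), treats a fixed index. He and Kressner (2022) analyze joint diagonalization under small perturbations. For one sample, growing indices are studied by Zhou, Wei and Yao (2022), and thresholds for spiked matrices go back to Baik, Ben Arous and Péché (2005) and Paul (2007).

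The closest lower bound is that of Wahl (2021). His equivariant Cramér–Rao inequality bounds the one sample risk below by a constant multiple of $\min(1,V_n)$, but does not show that estimation fails completely. We use his reduction to equivariant estimators, followed by derivatives of all orders in the manner of Bhattacharyya (1946). Orthogonal expansions indexed by graphs also underlie the low-degree bounds of Sohn and Wein (2025). Our bound applies to all estimators. To our knowledge, the threshold $2/3$ and the profile (2) are new.

Section 3 deals with attainability. We construct eigenvalues for which (2) is the exact limit, so that neither the threshold nor the profile can be improved under our assumptions. We then give an estimator for general known eigenvalues of effective dimension $o(n)$. It is informative for all $v<1/2$, and a variant matches (2) to first order as $v\to0$. Section 4 applies the results to polynomially decaying eigenvalues. All proofs are in the Appendix.

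**2. Common principal components and a lower bound.**

2.1. *The model.* We observe two independent samples

$$
(3)\qquad X_i^{(p)}=\sum_s\beta_{si}^{(p)}\gamma_s,\qquad i=1,\dots,n,\quad p=1,2.
$$

Here $(\gamma_s)$ is an unknown finite or infinite orthonormal system in $L^2[0,1]$. The loadings $\beta_{si}^{(p)}\sim N(0,\lambda_s^{(p)})$ are independent, with positive, summable variances. As in Flury's model, the eigenvalues need not be ordered in the same way in both samples.

Write $\lambda_s=(\lambda_s^{(1)},\lambda_s^{(2)})$. The target is $\gamma_r$, and we assume $\lambda_s\neq\lambda_r$ for $s\ne r$. The eigenvalues and $r$ may depend on $n$. They are known to the statistician, which only strengthens a lower bound. Define

$$
Q_n=\sup_{\tilde\gamma}\ \inf_{(\gamma_s)}\ \mathrm E\langle\tilde\gamma,\gamma_r\rangle^2,
$$

where the supremum is over all estimators of norm one, possibly randomized. The minimax risk is $1-Q_n$.

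The position of $\lambda_s$ relative to $\lambda_r$ is described by $z_s\in\mathbb R^2$, where

$$
z_s^{(p)}=\sqrt n\,\frac{\lambda_s^{(p)}-\lambda_r^{(p)}}{(\lambda_s^{(p)}\lambda_r^{(p)})^{1/2}}.
$$

For $s\ne r$ put $w_s=|z_s|^{-2}$ and $u_s=z_s/|z_s|$. Then $V_n=\sum_{s\neq r}w_s$.

ASSUMPTION 1. As $n\to\infty$, $V_n\to v\in(0,\infty)$, and the effective dimension satisfies

$$
d_n=\sum_{p=1}^2\sum_s\min\{1,\lambda_s^{(p)}/\lambda_r^{(p)}\}=o(n).
$$

ASSUMPTION 2. As $n\to\infty$:

(a) $\eta_n=\sup_{\rho>0}\rho^{-2}\,\#\{s\ne r:|z_s|\le\rho\}\to0$;

(b) $\sup_{\rho\geq0}\big\|\sum_{s:|z_s|>\rho}w_s(u_su_s^\top-\tfrac12I)\big\|\to0$.

Part (a) is equivalent to requiring that the total weight of a shell $\rho<|z_s|\le2\rho$ tend to zero uniformly in $\rho$. Part (b) says that no direction is preferred. Both arise when the eigenvalue pairs are scattered over the plane with a continuous density; see Section 4.

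2.2. *The lower bound.*

THEOREM 1. *Under Assumptions 1 and 2,*

$$
\limsup_{n\to\infty}Q_n\le\left(1-\tfrac32v\right)_+^{2/3}.
$$

*In particular, $Q_n\to0$ if $v\ge2/3$.*

REMARK. The proof only rotates finitely many members of a fixed orthonormal system, which may be chosen smooth. When the curves are continuous, the bound therefore also applies to noisy observations at discrete points.

Without Assumption 2(b), the same proof gives $\limsup Q_n\le(1-v)_+$. This is the form familiar from a single spiked matrix [Benaych-Georges and Nadakuditi (2011)]. The smaller threshold $2/3$ reflects the need to use both samples.

**3. Two sample estimation.**

3.1. *Alternating between the samples.*

THEOREM 2. *For every $v\in(0,2/3)$ there is a sequence of finite-dimensional models (3), satisfying Assumptions 1 and 2, for which*

$$
\lim_{n\to\infty}Q_n=\left(1-\tfrac32v\right)^{2/3}.
$$

In these models the $z_s$ form clusters at widely separated distances, placed alternately on the two axes. The estimator removes the outermost cluster by a principal component analysis of one sample and projects both samples onto what remains. It then repeats the step with the other sample.

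The construction explains the constant $3/2$. Suppose that one step retains a fraction $q$ of the squared norm of $\gamma_r$. The effective noise variance is then multiplied by $q^{-1}$ in the sample that was used, and by $q^{-2}$ in the other. Alternation averages the two exponents. Theorem 1 shows that no other procedure avoids this loss.

3.2. *Pooling with a complex weight.* For general eigenvalues we combine the samples so that the pairs $\lambda_s$ keep their positions in the plane. Rescale the samples so that $\lambda_r=(1,1)$, and put

$$
\xi_i=\frac{X_i^{(1)}\otimes X_i^{(1)}+\mathrm i\,X_i^{(2)}\otimes X_i^{(2)}}{1+\mathrm i},\qquad K=\mathrm E\xi_i .
$$

The operator $K$ has eigenfunctions $\gamma_s$ and eigenvalues $\mu_s=(\lambda_s^{(1)}+\mathrm i\lambda_s^{(2)})/(1+\mathrm i)$, with $\mu_r=1$. Let $A(M)=M\operatorname{adj}(I-M)$, where adj denotes the adjugate. Then

$$
A(K)=\Pi\,\gamma_r\otimes\gamma_r,\qquad \Pi=\prod_{s\ne r}(1-\mu_s).
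$$

The homogeneous parts of $A$ satisfy

$$
a_1(M)=M,\qquad a_{m+1}(M)=M\{a_m(M)-m^{-1}\operatorname{tr}a_m(M)\,I\}.
$$

This recursion also defines them for trace class operators.

Write $a_m(M)=B_m(M,\dots,M)$ with $B_m$ symmetric and multilinear. Let $\hat a_m$ be the average of $B_m(\xi_{i_1},\dots,\xi_{i_m})$ over distinct indices. Finally set

$$
(4)\qquad \hat A=\sum_{m=1}^N\hat a_m,\qquad N=\lceil n^{3/4}d_n^{1/4}\rceil,\qquad H=\operatorname{Re}(\hat A/\Pi).
$$

THEOREM 3. *Suppose that Assumption 1 holds with $v<1/2$. Then:*

(i) $\liminf Q_n\ge(1-2v)^4/(1+4v)>0$;

(ii) $\liminf Q_n\ge1-v-Cv^{3/2}$, *where $C$ is an absolute constant.*

Both bounds are achieved by eigenfunctions of $H$. Assumption 2 is not needed. These estimators use known eigenvalues and fully observed curves, and we make no claim about their computational cost.

**4. Polynomially decaying eigenvalues.** Let $\alpha>1$, and let $h$ be a continuous, compactly supported density on $\mathbb R^2$. Consider

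$$
(5)\qquad \lambda_s^{(p)}=s^{-\alpha}\exp(\varepsilon_s^{(p)}),\qquad s=1,2,\dots .
$$

The vectors $\varepsilon_s$, $s\ne r$, are drawn independently from $h$. We fix $\varepsilon_r=\varepsilon_*$ at a point with $h(\varepsilon_*)>0$. With $\mathbf 1=(1,1)$, define

$$
\kappa=\int_0^\infty h(\varepsilon_*+\alpha\log(y)\mathbf 1)\,dy .
$$

The quantity $Q_n$ is computed for the realized eigenvalues, and probabilities in the next theorem refer to their draw.

THEOREM 4. *In model (5), let $r\to\infty$ and $n=n(r)$.*

(i) *If $\pi\kappa r\log r/n\to v\in(0,\infty)$, the limits in Assumptions 1 and 2 hold in probability.*

(ii) *If $n\le\frac32\pi\kappa r\log r$, then $Q_n\to0$ in probability.*

(iii) *If $n\ge(2+\delta)\pi\kappa r\log r$ for a fixed $\delta>0$, then $Q_n$ exceeds a positive constant with probability tending to one.*

Here our bounds on the critical sample size differ by a factor $4/3$. We conjecture that the constant in (ii) is exact. Theorem 2 does not prove this, because its proof needs widely separated scales.

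## APPENDIX: MATHEMATICAL PROOFS

For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm unless marked otherwise. For vectors and tensors, $|\cdot|$ is the Euclidean norm.

Rescaling a sample changes none of $z_s$, $d_n$ and $Q_n$, so we take $\lambda_r=(1,1)$. For fixed $\epsilon>0$ and $|\lambda_s-\lambda_r|>\epsilon$,

$$
(6)\qquad nw_s+\frac{|\lambda_s|(1+|\lambda_s|)}{|\lambda_s-\lambda_r|^2}\le C_\epsilon\min(1,|\lambda_s|).
$$

Under Assumption 1 we can therefore choose $\epsilon_n\to0$ so slowly that the left side of (6) sums to $o(n)$ outside the finite set

$$
S=\{s:|\lambda_s-\lambda_r|\le\epsilon_n\}.
$$

Uniformly on $S$, we have $\zeta_s:=\sqrt n(\lambda_s-\lambda_r)=z_s+o(|z_s|)$.

PROOF OF THEOREM 1. *Step 1: Equivariance.* Fix an orthonormal system and rotate its members indexed by $S$ by an orthogonal matrix $U$. Let $x$ denote the coordinates of the data along the fixed members indexed by $S$. The other coordinates are independent of $x$, and their law does not depend on $U$.

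Given an estimator, let $c$ be its vector of $S$-coordinates. With $dU$ denoting Haar measure, put

$$
P_0(x)=\mathrm E(cc^\top\mid x),\qquad P(x)=\int U^\top P_0(Ux)U\,dU.
$$

Then $\|P\|\le1$ and $P(Ux)=UP(x)U^\top$.

Let $\Phi(\Sigma_1,\Sigma_2)$ be the expectation of $P$ when the two samples have arbitrary positive definite covariance matrices $\Sigma_1,\Sigma_2$. This function is smooth, and

$$
(7)\qquad \Phi(U\Sigma_1U^\top,U\Sigma_2U^\top)=U\Phi(\Sigma_1,\Sigma_2)U^\top .
$$

Let $\Lambda$ be the pair of matrices $\Lambda_p=\operatorname{diag}(\lambda_s^{(p)})_{s\in S}$. The number $a=\Phi_{rr}(\Lambda)$ is the Haar average of $\mathrm E\langle\tilde\gamma,\gamma_r\rangle^2$. It suffices to bound $a$ uniformly over estimators.

*Step 2: Derivatives along paths.* Let $E_{st}$ denote the matrix units. Let $\partial^p_{st}$ be differentiation in $\Sigma_p$ in the direction $J_{st}=E_{st}+E_{ts}$. A *path* of length $m\geq0$ is a sequence $\omega=(t_0,\dots,t_m)$ of distinct elements of $S$. Define $F_\omega\in(\mathbb R^2)^{\otimes m}$ by

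$$
F_\omega(p_1,\dots,p_m)=n^{-m/2}\,\partial^{p_1}_{t_0t_1}\cdots\partial^{p_m}_{t_{m-1}t_m}\Phi_{t_0t_m}(\Lambda).
$$

In particular, $F_{(r)}=a$. We claim that, for each fixed $m_0$,

$$
(8)\qquad \sum_{\omega:\ \text{length}\le m_0}|F_\omega|^2\le1+o(1).
$$

The Gaussian density $f$ of $x$ satisfies $\partial^p_{st}f=\sum_i\partial^2f/\partial x^{(p)}_{si}\partial x^{(p)}_{ti}$. Hence

$$
F_\omega(p)=\{1+o(1)\}\,\mathrm E(P_{t_0t_m}\Psi_{\omega,p}),
$$

where the factor $1+o(1)$ collects powers of the eigenvalues. The variable $\Psi_{\omega,p}$ is $n^{-m/2}$ times a sum over $(i_1,\dots,i_m)$ of products of Hermite polynomials in the standardized coordinates $\tilde x$. For $m\geq1$, each product has degree one in the coordinates of each endpoint, and degree two in those of each interior vertex. For fixed endpoints, paths with different vertex sets thus give orthogonal variables.

Now fix the endpoints and the vertex set, which leaves boundedly many pairs $(\omega,p)$. The terms with distinct $i_1,\dots,i_m$ are

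$$
\prod_{j=1}^m\tilde x^{(p_j)}_{t_{j-1}i_j}\tilde x^{(p_j)}_{t_ji_j}.
$$

They are orthonormal as $(\omega,p,i)$ varies. There are $O(n^{m-1})$ other terms, and any Hermite product occurs among them a bounded number of times. They contribute $O(n^{-1/2})$ to $\Psi_{\omega,p}$ in $L^2$. The Gram matrix of these $\Psi_{\omega,p}$ is therefore $I+O(n^{-1/2})$. Bessel's inequality, summed over the entries of $P$, gives (8).

Write $y\cdot_jF$ for the contraction of the $j$th slot of $F$ with $y\in\mathbb R^2$. Write $\omega\setminus s$ for the path with $s$ deleted. If $(s,t)$ is the $j$th edge of $\omega$, then

$$
(9)\qquad (\zeta_t-\zeta_s)\cdot_jF_\omega=F_{\omega\setminus s}-F_{\omega\setminus t}.
$$

This is a two-matrix form of the classical divided difference recursion for matrix functions. To prove it, differentiate (7) along $\Omega=E_{st}-E_{ts}$, which gives

$$
\sum_pD_{\Sigma_p}\Phi\,\big[\,[\Omega,\Sigma_p]\,\big]=[\Omega,\Phi].
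$$

Take the $(t_0,t_m)$ entry, differentiate along the other $m-1$ edges, and evaluate at $\Lambda$. We have $[\Omega,\Lambda_p]=(\lambda_t^{(p)}-\lambda_s^{(p)})J_{st}$. For adjacent edges $(s',s)$ and $(t,t')$,

$$
[\Omega,J_{s's}]=-J_{s't},\qquad [\Omega,J_{tt'}]=J_{st'},
$$

and all remaining edges commute with $\Omega$. On the right side, $[\Omega,\Phi]_{t_0t_m}$ contains $\Phi_{t\,t_m}$ if $s=t_0$, contains $-\Phi_{t_0s}$ if $t=t_m$, and has no other terms. In every case we obtain (9).

*Step 3: Inserting a distant vertex.* Choose $L_n\to\infty$ with $L_n^2\eta_n\to0$. Every shell $\rho\le|z_s|\le L_n\rho$ then has weight $o(1)$, uniformly in $\rho$.

Call a path *admissible* if it contains $r$ and the values $|z_t|$ at its other vertices, sorted increasingly, have successive ratios above $L_n$. Let $\rho(\omega)=\max_{t\in\omega}|z_t|$. Each admissible path $\omega'$ of length $m+1$ arises uniquely from an admissible $\omega$ of length $m$ by inserting a vertex $t$ with $|z_t|>L_n\rho(\omega)$. The vertex goes at one of the two ends or into one of the $m$ edges.

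Let $s$ be a neighbor of $t$ in $\omega'$, joined to it by edge $j$. Since $\zeta_t-\zeta_s=z_t+o(|z_t|)$, relation (9) gives, for either orientation of the edge,

$$
(10)\qquad u_t\cdot_jF_{\omega'}=-\frac{F_\omega}{|z_t|}+R_{\omega',s},\qquad |R_{\omega',s}|\le o(1)|F_{\omega'}|+\frac{|F_{\omega'\setminus s}|}{|z_t|}.
$$

The path $\omega'\setminus s$ determines its outermost vertex $t$. There are then two positions for $s$, and at most $\eta_n|z_t|^2$ choices of $s$, because $s\neq t$ and $|z_s|\le|z_t|$. By (8), for fixed $m$,

$$
(11)\qquad \sum_{\omega',s}|R_{\omega',s}|^2=o(1).
$$

If $t$ is inserted into edge $j$, expand slots $j$ and $j+1$ in the orthonormal basis $u_t,u_t^\perp$. Keeping three of the four components gives

$$
|F_{\omega'}|^2\ge|u_t\cdot_jF_{\omega'}|^2+|u_t^\perp\cdot_j(u_t\cdot_{j+1}F_{\omega'})|^2 .
$$

At an end we simply keep the component in (10). Therefore

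$$
(12)\qquad |F_{\omega'}|^2+e_{\omega'}\ge
\begin{cases}
w_t|F_\omega|^2,&t\text{ at an end},\\[2pt]
w_t\big(|F_\omega|^2+|u_t^\perp\cdot_jF_\omega|^2\big),&t\text{ in edge }j,
\end{cases}
$$

where $e_{\omega'}\ge0$ and $\sum e_{\omega'}=o(1)$. The last assertion follows from (11) and the Cauchy–Schwarz inequality, since $\sum_{\omega,t}w_t|F_\omega|^2=O(1)$.

*Step 4: Summation.* Let $V(\rho)=\sum_{t\in S,\,|z_t|>\rho}w_t$. For fixed $l\geq0$, uniformly in $\rho\ge0$,

$$
(13)\qquad \sum_{t\in S,\ |z_t|>L_n\rho}w_t\frac{V(|z_t|)^l}{l!}\,u_tu_t^\top=\frac12\,\frac{V(\rho)^{l+1}}{(l+1)!}\,I+o(1).
$$

Indeed, $V^l$ is bounded and monotone, so summation by parts and Assumption 2(b) allow us to replace $u_tu_t^\top$ by $I/2$. What remains is a Riemann sum whose mesh tends to zero, and $V(L_n\rho)=V(\rho)+o(1)$. Relation (13) also holds with $u_t^\perp$ in place of $u_t$.

Define

$$
T_{m,l}=\sum_{\omega\text{ admissible, of length }m}|F_\omega|^2\,\frac{V(\rho(\omega))^l}{l!}.
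$$

By (12) and (13), each end contributes a factor 1 and each edge a factor $3/2$:

$$
T_{m+1,l}\ge\left(2+\tfrac32m\right)T_{m,l+1}-o(1),\qquad T_{0,l}=a^2\frac{v^l}{l!}+o(1).
$$

Since $\sum_{m\le m_0}T_{m,0}\le1+o(1)$ by (8), we obtain

$$
(\limsup a^2)\sum_{m=0}^{m_0}\frac{v^m}{m!}\prod_{j=0}^{m-1}\left(2+\tfrac32j\right)\le1 .
$$

As $m_0\to\infty$, the sum tends to $(1-3v/2)^{-4/3}$ if $v<2/3$ and diverges otherwise. This proves the theorem.

Without Assumption 2(b), drop the term in (12) involving $u_t^\perp$ and use only the trace of (13). The factor $2+\frac32j$ becomes $2+j$, which gives the bound in the Remark. $\square$

PROOF OF THEOREM 2. We first work in a limit experiment. A GOE matrix is symmetric, with independent centered normal entries of variance 1 above the diagonal and 2 on it. For a family $\mathcal Z=(z_s)$ of $d$ points with $z_r=0$, observe

$$
Y_p=D_p+\sqrt{g_p}\,W_p,\qquad D_p=\operatorname{diag}(z_s^{(p)}),\quad p=1,2,
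$$

where $W_1,W_2$ are independent GOE matrices.

A *rule* is a measurable, orthogonally equivariant map $P(Y_1,Y_2)$ into the positive semidefinite matrices of trace at most one. Let $Q(\mathcal Z;g_1,g_2)=\sup\mathrm EP_{rr}$. The supremum is unchanged if restricted to continuous rules, as one sees by convolving a rule with GOE noise of small variance.

LEMMA. *Let $\delta>0$ and $q=1-g_1\delta>0$. Form $\mathcal Z_m$ by adding $m$ copies of the point $(\sqrt{m/\delta},0)$ to $\mathcal Z$. Then*

$$
\liminf_{m\to\infty}Q(\mathcal Z_m;g_1,g_2)\ge q\,Q(\mathcal Z;g_1/q,\,g_2/q^2).
$$

*Proof.* We use the Schur complement calculation for outlying eigenvalues; compare Capitaine, Donati-Martin and Féral (2009). Write

$$
Y_1=\begin{pmatrix}Y_{11}&X^\top\\X&Y_{22}\end{pmatrix},\qquad \theta=-g_1\sqrt{\delta m},\qquad G=(Y_{22}-\theta I)^{-1},
$$

where $Y_{22}$ is $m\times m$.

We need two facts about a GOE matrix $W$ of size $m$ [Bai and Silverstein (2010), Chapters 5 and 9]. The extreme eigenvalues of $W/\sqrt m$ tend to $\pm2$. Moreover, $\operatorname{tr}\varphi(W/\sqrt m)=m\int\varphi\,d\mu_{\rm sc}+O_p(1)$ for $\varphi$ analytic near $[-2,2]$, where $\mu_{\rm sc}$ is the semicircle law.

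Hence the smallest eigenvalue of $(Y_{22}-\theta I)/\sqrt m$ tends to $\delta^{-1/2}(1-\sqrt{g_1\delta})^2>0$. The limiting Stieltjes transform $\sigma(x)$ of $Y_{22}/\sqrt m$ satisfies $1/\sigma+g_1\sigma=\delta^{-1/2}-x$. At $x=\theta/\sqrt m$ this gives $\sigma=\sqrt\delta$ and $\sigma'=\delta/q$. Thus

$$
g_1\operatorname{tr}G=-\theta+o_p(1),\qquad \operatorname{tr}G^2=\delta/q+o_p(1),\qquad \|G\|_{\rm op}=O_p(m^{-1/2}).
$$

Put $M=Y_{11}-\theta I-X^\top GX$. Conditionally on $G$, the central limit theorem applies to $X^\top GX-g_1(\operatorname{tr}G)I$, which is independent of $Y_{11}$. Since $g_1+g_1^2\delta/q=g_1/q$, the matrix $M$ converges in law to $D_1+\sqrt{g_1/q}\,W$, with $W$ a $d\times d$ GOE matrix.

For $B_0=\binom{I}{-GX}$ we have

$$
(Y_1-\theta I)B_0=\binom M0,\qquad B_0^\top B_0=q^{-1}I+o_p(1).
$$

Let $\Theta$ project onto the eigenvectors belonging to the $d$ smallest eigenvalues of $Y_1$. By interlacing, all other eigenvalues exceed $\theta+c\sqrt m$ with probability tending to one, for some $c>0$. Therefore $(I-\Theta)B_0=O_p(m^{-1/2})$.

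It follows that $B=\Theta B_0(B_0^\top\Theta B_0)^{-1/2}$ is an orthonormal basis of the range of $\Theta$ with upper block $\sqrt q\,I+o_p(1)$. Furthermore,

$$
\begin{aligned}
\tilde Y_1&:=q^{-1}B^\top(Y_1-\theta I)B=M+o_p(1),\\
\tilde Y_2&:=q^{-1}B^\top Y_2B=D_2+q^{-1}\sqrt{g_2}\,B^\top W_2B+o_p(1).
\end{aligned}
$$

Here $B^\top W_2B$ is a GOE matrix independent of $Y_1$.

Given a continuous rule $P$ for $\mathcal Z$, use $BP(\tilde Y_1,\tilde Y_2)B^\top$ for $\mathcal Z_m$, with value zero when ties leave $\Theta$ undefined. By equivariance this does not depend on the chosen basis of the range of $\Theta$, so it is a rule. Its $(r,r)$ entry is $qP_{rr}(\tilde Y_1,\tilde Y_2)+o_p(1)$. Weak convergence and boundedness prove the lemma. $\square$

The lemma also holds with the two samples exchanged. Let $\delta=v/(2k)$. Starting from $g_1=g_2=1$, define $2k$ steps, with $p$ alternating between 1 and 2:

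$$
q_j=1-g_p\delta,\qquad g_p\leftarrow g_p/q_j,\qquad g_{3-p}\leftarrow g_{3-p}/q_j^2 .
$$

Up to $O(\delta^2)$, two steps form an Euler step of length $2\delta$ for

$$
g_1'=\tfrac12g_1(g_1+2g_2),\qquad g_2'=\tfrac12g_2(2g_1+g_2).
$$

The solution $g_1(t)=g_2(t)=(1-3t/2)^{-1}$ is bounded on $[0,v]$. Hence all $q_j$ are positive for large $k$, and

$$
\prod_{j=1}^{2k}q_j\to\exp\left\{-\int_0^v\frac{dt}{1-3t/2}\right\}=\left(1-\tfrac32v\right)^{2/3}.
$$

Start from $\mathcal Z=\{0\}$, for which $Q=1$, and add clusters in the order $j=2k,\dots,1$. By the lemma, their sizes can be chosen so large that $m_j\ge2m_{j+1}$ and the final family has a continuous rule with $\mathrm EP_{rr}\ge\prod q_j-1/k$ at $g_1=g_2=1$.

In model (3), take $\lambda_s=(1,1)+z_s/\sqrt n$ for this family. For large $n$ the curves almost surely span the space of the $\gamma_s$. On that space, the empirical covariance operators $\hat\Gamma_p$ satisfy $\sqrt n(\hat\Gamma_p-I)\to D_p+W_p$ in law. Apply the rule to these operators, and draw a unit function $\tilde\gamma$ with $\mathrm E(\tilde\gamma\otimes\tilde\gamma\mid\text{data})\succeq P$. By equivariance, $\mathrm EP_{rr}$ does not depend on $(\gamma_s)$.

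Finally let $k=k(n)\to\infty$ sufficiently slowly. Each cluster has weight $\delta\{1+o(1)\}$, so $V_n\to v$. Also $d_n=o(n)$, $\eta_n\le2\delta+o(1)$, and the supremum in Assumption 2(b) is at most $\delta+o(1)$. Thus $\liminf Q_n\ge(1-3v/2)^{2/3}$, and Theorem 1 gives equality. $\square$

PROOF OF THEOREM 3. We compute in the basis $(\gamma_s)$ and assume that it is finite. All bounds below hold uniformly for finite compressions containing $r$. The infinite case then follows from continuity of the $B_m$ in trace norm and Fatou's lemma.

Put $\nu_s=|\mu_s|$, $b_s=|1-\mu_s|$ and $\tau=1/(n-N)$. Note that $N=o(n)$, $\nu_r=1$, $b_r=0$ and $b_s^2=|\lambda_s-\lambda_r|^2/2$. By the choice of $S$,

$$
(14)\qquad x:=\tau\sum_{s\ne r}\frac{\nu_s}{b_s^2}\to2v,\qquad y:=\tau\sum_{s\ne r}\frac{\nu_s^2}{b_s^2}\to2v .
$$

*Step 1: A Gaussian comparison.* The entries of $\xi_i-K$ on and above the diagonal are orthogonal in $L^2$, with second moments

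$$
\tfrac12(1+\delta_{st})\big(\lambda_s^{(1)}\lambda_t^{(1)}+\lambda_s^{(2)}\lambda_t^{(2)}\big)\le(1+\delta_{st})\nu_s\nu_t.
$$

Let $W$ be complex symmetric, with independent circular Gaussian entries on and above the diagonal and $\mathrm E|W_{st}|^2=\tau(1+\delta_{st})\nu_s\nu_t$. If $F$ is a polynomial of degree at most $N$ and $\hat F$ is its U-statistic, then

$$
(15)\qquad \mathrm E\|\hat F\|^2\le\mathrm E\|F(K+W)\|^2 .
$$

To see this, expand $F$ in monomials centered at $K$. The U-statistics of distinct monomials are orthogonal. For a monomial with multi-index $\mathbf m$ and degree $m$, the second moment is $\mathbf m!/\{n(n-1)\cdots(n-m+1)\}$ times the product of the second moments of its $m$ factors. This is at most $\mathrm E|W^{\mathbf m}|^2$, and the $W^{\mathbf m}$ are also orthogonal.

*Step 2: Second moments of the adjugate.* We use an orthogonal expansion of determinants, as in Bordenave, Chafaï and García-Zelada (2022). For an index set $E$ let

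$$
Z_j(E)=\sum_{T:\,T\cap E=\emptyset}\frac{(|T|+j)!}{j!}\prod_{s\in T}\tau\nu_s^2\prod_{s\notin T\cup E}b_s^2 .
$$

For $s\ne t$, the entries of $A(K+W)$ satisfy

$$
(16)\qquad \mathrm E|A_{st}|^2=\tau\nu_s\nu_tZ_2(\{s,t\}),\qquad \mathrm E|A_{ss}|^2=\nu_s^2Z_1(\{s\})+2\tau\nu_s^2Z_2(\{s\}).
$$

Indeed, a monomial in $W$ in $\det(I-K-W)$ is a family of disjoint cycles covering some set $T$. Its coefficient carries the factor $\prod_{s\notin T}(1-\mu_s)$. When second moments are counted over permutations, every cycle has weight 2. For loops this comes from the diagonal variance, for transpositions from the fourth moment, and for longer cycles from their two orientations. The total weight for $|T|=m$ is $(m+1)!$.

An off-diagonal cofactor also contains a path from $s$ to $t$. If the interior of the path and the cycles cover $m$ indices, the total weight is

$$
\sum_{j=0}^m\binom mj\,j!\,(m-j+1)!=(m+2)!/2.
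$$

Finally, $A(M)=\operatorname{adj}(I-M)-\det(I-M)I$. Separating the monomials of $A_{ss}$ according to whether they cover $s$ gives the second formula in (16).

If $r\in E$, then $Z_j(E)\le(1-y)^{-j-1}\prod_{s\notin E}b_s^2$. If $r\notin E$, then $Z_j(E)=(j+1)\tau Z_{j+1}(E\cup\{r\})$. Summing (16) gives

$$
(17)\qquad \frac{\mathrm E\|A(K+W)\|^2}{|\Pi|^2}\le\frac1{(1-y)^2}+\frac{2x+2y}{(1-y)^3}+\frac{3x^2}{(1-y)^4}+O(\tau)\ \to\ \frac{1+4v}{(1-2v)^4}.
$$

*Step 3: Truncation.* Let $t\in\mathbb C$ with $|t|=2$, and apply (16) to $t(K+W)$. Then $\nu_s$ is doubled, and $|1-t\mu_s|\le\bar b_s:=b_s+3\nu_s$. Since $\bar b_s\ge1+\nu_s$, we have $\sum_s\nu_s(1+\nu_s)/\bar b_s^2\le d_n=o(n)$. Consequently,

$$
\mathrm E\|A(t(K+W))\|^2\le Cn\prod_s\bar b_s^2\le 9Cn|\Pi|^2\exp\Big(6\sum_{s\ne r}\nu_s/b_s\Big).
$$

By (14) and the Cauchy–Schwarz inequality, the last sum is $O(\sqrt{nd_n})=o(N)$. Let $A_N=\sum_{m\le N}a_m$. Cauchy's formula on $|t|=2$ now yields

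$$
(18)\qquad \{\mathrm E\|(A-A_N)(K+W)\|^2\}^{1/2}\le2^{-N}e^{o(N)}|\Pi|=o(|\Pi|).
$$

*Step 4: Assertion* (i). By circularity, $\mathrm EF(K+W)=F(K)$ for every polynomial $F$. Hence (18) gives $\mathrm EH_{rr}\to1$. Relations (15), (17) and (18) give $\limsup\mathrm E\|H\|^2\le(1+4v)/(1-2v)^4$.

The operator $H$ is real and symmetric. Draw $\tilde\gamma$ from its eigenfunctions, with probabilities proportional to the squared eigenvalues. With $0/0=0$,

$$
\mathrm E\langle\tilde\gamma,\gamma_r\rangle^2\ge\mathrm E\frac{\|H\gamma_r\|^2}{\|H\|^2}\ge\mathrm E\frac{H_{rr}^2}{\|H\|^2}\ge\frac{(\mathrm EH_{rr})^2}{\mathrm E\|H\|^2}.
$$

This proves (i).

*Step 5: Assertion* (ii). By enlarging $C$, we may assume $v\le1/4$. Write $\hat A/\Pi=\gamma_r\otimes\gamma_r+H_1+H_2$, where $H_1=\Pi^{-1}DA(K)[\bar\xi-K]$ and $\bar\xi$ is the mean of the $\xi_i$.

If $\tau$ is multiplied by $1/(4v)$, the right side of (17) tends to 32. The second moment of the part of degree $m$ in $W$ is multiplied by $(4v)^{-m}$. By (15) and (18), therefore,

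$$
\limsup\mathrm E\|H_1\|^2\le128v,\qquad \limsup\mathrm E\|H_2\|^2\le512v^2 .
$$

The entries of $H_1$ are quadratic in Gaussian variables, so $\mathrm E\|H_1\|^4\le C(\mathrm E\|H_1\|^2)^2$. Moreover, $(H_1)_{sr}=\bar\xi_{sr}/(1-\mu_s)$ for $s\ne r$, whence

$$
\sum_{s\ne r}\mathrm E\{\operatorname{Re}(H_1)_{sr}\}^2=\sum_{s\ne r}\frac{\sum_p(1-\lambda_s^{(p)})^2\lambda_s^{(p)}}{n|\lambda_s-\lambda_r|^4}\to v .
$$

Let $\Delta=H-\gamma_r\otimes\gamma_r$, and let $\vartheta$ be the angle between $\gamma_r$ and the leading eigenfunction of $H$. If $\|\Delta\|\le1/4$, the eigenvalue equation gives $\sin\vartheta\le(\sum_{s\ne r}\Delta_{sr}^2)^{1/2}/(1-2\|\Delta\|)$. In all cases it follows that

$$
\begin{aligned}
\sin\vartheta&\le\Big(\sum_{s\ne r}\Delta_{sr}^2\Big)^{1/2}+16\min(\|\Delta\|,\|\Delta\|^2)\\
&\le\Big(\sum_{s\ne r}\{\operatorname{Re}(H_1)_{sr}\}^2\Big)^{1/2}+C\|H_1\|^2+C\|H_2\|.
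\end{aligned}
$$

Thus $\limsup\mathrm E\sin^2\vartheta\le(\sqrt v+Cv)^2$, which proves (ii). $\square$

PROOF OF THEOREM 4. In (i), $d_n=O(r)=o(n)$. Put $y_s=z_s/\sqrt n$. By (6), the points with $|y_s|>1$ have total weight $O(r/n)=o(1)$.

Coordinatewise, $y_s=2\sinh(x_s/2)$, where $x_s=\varepsilon_s-\varepsilon_*-\alpha\log(s/r)\mathbf 1$. The densities of the $x_s$, $s\neq r$, sum to

$$
r\int_0^\infty h(x+\varepsilon_*+\alpha\log(y)\mathbf 1)\,dy+o(r),
$$

uniformly for bounded $x$. The intensity of the points $y_s$ is therefore $O(r)$ on the unit disc, and it is $r\{\kappa+o(1)\}$ as $y\to0$ and $r\to\infty$.

Let $\rho_0=r^{-1/2}(\log r)^{-1/4}$. With probability tending to one, no $y_s$ with $s\ne r$ lies within $\rho_0$ of the origin. For $\rho\in[\rho_0,1]$, consider

$$
M(\rho)=\sum_{\rho<|y_s|\le1}w_su_su_s^\top .
$$

Integration in polar coordinates gives, uniformly in $\rho$,

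$$
\mathrm EM(\rho)=\frac{\pi\kappa r}{n}\log(1/\rho)\,I+o(1),\qquad \mathrm E\|M(\rho)-\mathrm EM(\rho)\|^2\le\frac{Cr}{n^2\rho_0^2}\to0 .
$$

Since $M(\rho)$ is monotone, a finite grid in $\log\rho/\log\rho_0$ shows that the convergence in probability is uniform. This gives Assumption 2(b) and $V_n=\operatorname{tr}M(\rho_0)+o_p(1)\to v$. It also shows that all dyadic shells have uniformly vanishing weight. The quantity $\eta_n$ is at most $4/3$ times the largest such weight, so (i) follows.

By (i), the assumptions hold uniformly on events of probability tending to one, and Theorems 1 and 3 apply on these events. For given eigenvalues, $Q_n$ is nondecreasing in $n$. Assertion (ii) follows from Theorem 1 at $n=\lceil\frac32\pi\kappa r\log r\rceil$, where $v=2/3$. Assertion (iii) follows from Theorem 3 at $n=\lfloor(2+\delta)\pi\kappa r\log r\rfloor$, where $v=1/(2+\delta)$. $\square$
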